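\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\hat{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qv}{\langle B\rangle}

\begin{document}
\title{Stochastic Optimization under G-Expectation with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study recursive optimal control under a non-degenerate G-expectation in the presence of a hidden regime with finitely many values. The forward coefficients and the terminal cost are bounded and Lipschitz, and the cost is given by a cooperative system of backward equations driven by G-Brownian motion. For the minimization problem we prove a dynamic programming principle. We show that the value, as a function of time, state and prior, is the unique viscosity solution, bounded and Lipschitz in state and prior, of a fully nonlinear equation with a concavity constraint. When volatility uncertainty affects only the sensor, every hidden Markov problem has the value of a classical one with a fixed covariance if and only if the set of covariances has a greatest element. For the maximization problem with nonlinear $G$, hidden information costs nothing: a single sequence of controls, which reads one scalar component of the noise, is maximizing for all such data at once.
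\\\textbf{Keywords}:\ \ G-expectation, Backward SDEs, Partial observation, Separation principle, Viscosity solution.

\section{Introduction}
Since the work of Pardoux and Peng \cite{PP}, backward stochastic differential equations (BSDEs) have become a standard way of specifying the objective of a control problem. They describe recursive utilities \cite{DE}, and their optimization leads to generalized Hamilton--Jacobi--Bellman (HJB) equations \cite{P92}.

Peng's G-expectation \cite{P19} carries stochastic analysis over to noise whose covariance is only known to lie in a set $\Gamma$. Hu, Ji, Peng and Song \cite{HJPS1,HJPS2} developed BSDEs driven by G-Brownian motion (G-BSDEs), and Liu \cite{Liu} treated diagonal systems of them. Zheng, Bi and Zhang \cite{ZBZ} and Hu, Ji and Yang \cite{HJY} derived the dynamic programming principle (DPP) and the HJB equation for maximizing the solution of a G-BSDE. Hu and Ji \cite{HJ} did so for minimizing it.

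In these papers the controller sees everything. In the financial models that motivate them, prices are observed but expected returns are not. The classical answer is the separation principle: one replaces the hidden variable by its conditional law and solves an HJB equation in that law \cite{Won,FP,Ben}. Under G-expectation each probability measure has its own filter, and these measures can be mutually singular. The volatility may also depend on the hidden variable, and so carry information about it. Maximum principles with delayed information are known in this framework \cite{BMOP}, and filtering with uncertain parameters is studied in \cite{AC}, but we know of no HJB theory with a hidden variable. This leads to the question: what replaces the separation principle under G-expectation?

We answer it for a hidden regime with $m<\infty$ values, a non-degenerate $G$, and data satisfying the boundedness, Lipschitz and monotonicity conditions (H1)--(H3) below. There are three results.
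\begin{enumerate}
\item The minimal cost $U(t,x,p)$, where $p$ is the prior of the regime, is the unique viscosity solution, bounded and Lipschitz in $(x,p)$, of
\[
\max\{\lambda_{\max}(D^2_{p}U),\ \partial_tU+H\}=0
\]
with an explicit Hamiltonian $H$ (Theorem \ref{main}). For a hidden Markov chain, $H$ is the Hamiltonian of the Wonham filter with the worst covariance. The control may act on the chain, the signal and the observed state, and the cost may be recursive.
\item Suppose that the uncertain noise enters only the sensor of a hidden Markov chain. If $\Gamma$ has a greatest element, then $U$ is the classical value for that covariance. For every other $\Gamma$ there is such a problem in which the HJB equation without the constraint is false (Theorem \ref{sep}).
\item For the maximization problem, which is the one posed in \cite{ZBZ}, the partially observed value equals the full information value whenever $G$ is not linear. In fact there is a maximizing sequence which depends neither on the coefficients nor on the initial state (Theorem \ref{univ}).
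\end{enumerate}
We do not treat minimization with a hidden diffusion, nor the existence of optimal controls.

The closest earlier results come from games with incomplete information. Concavification in the prior is due to Aumann and Maschler \cite{AM}. Equations with a convexity constraint were introduced by Cardaliaguet \cite{C07,C09}, and the stochastic games behind them were studied by Cardaliaguet and Rainer \cite{CR}. Gensbittel \cite{Gen} added an uncontrolled Brownian signal of a hidden chain. In these games the payoffs are linear expectations and the players may randomize. Here the informed side chooses the noise of the signal itself, the controller has no source of randomness other than the observation, and the costs are nonlinear.

Our proof works with the set of cost vectors that the controller can guarantee, following the geometric dynamic programming of Soner and Touzi \cite{ST}. See \cite{KMZ,IZ} for such sets under a linear expectation. The comparison argument combines the strictly convex perturbation used in the theory of these games with Soner's inward shift \cite{Son}. The third result is an extreme case of signalling in the sense of Witsenhausen \cite{Wit}.

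Section 2 collects the facts on G-expectation and G-BSDEs that we use. Section 3 formulates the problem and proves the DPP. Section 4 characterizes the value function, Section 5 deals with the separation principle, and Section 6 with maximization.

\section{Preliminaries}
Inequalities between vectors are componentwise, $\one=(1,\dots,1)^\top\in\R^m$, and $M:M'=\mathrm{tr}(M^\top M')$. The space of symmetric $d\times d$ matrices is $\mathbb S_d$. Constants $C$ may change from line to line.

\subsection{G-expectation and G-martingales}
Let $\Gamma\subset\mathbb S_d$ be compact and convex, with $\gamma\ge\underline\sigma^2I_d$ on $\Gamma$ for some $\underline\sigma>0$, and put $G(M)=\frac12\max_{\gamma\in\Gamma}\gamma:M$. Let $B$ be the G-Brownian motion on $\Omega_T=C_0([0,T];\R^d)$. We use the spaces $L^r_G$, $M^r_G$, $S^r_G$, $H^r_G$ of \cite{P19,HJPS1}. We write $\|\xi\|_r=\hE[|\xi|^r]^{1/r}$ and $\mathbb L(\Omega_s)=\bigcap_{r\ge1}L_G^r(\Omega_s)$.

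Let $\mathcal P$ be the set of laws under which $B$ is a martingale with $d\qv_t/dt\in\Gamma$. It is weakly compact, and
\begin{equation}\label{rep}
\hE[\xi]=\max_{P\in\mathcal P}E_P[\xi],\qquad \xi\in L^1_G(\Omega_T).
\end{equation}
The supremum is unchanged if one only uses the laws of $\int\gamma_s^{1/2}dW_s$, where $W$ is a Brownian motion and $\gamma$ is adapted and $\Gamma$-valued \cite{DHP,DNS}. For $M\in M^1_G(0,T;\mathbb S_d)$, the process
\begin{equation}\label{KM}
K^M_t=\frac12\int_0^tM_s:d\qv_s-\int_0^tG(M_s)ds
\end{equation}
is a decreasing G-martingale \cite{P19}.

A set is called \emph{elementary} if, for some finite time grid, it is a finite union of boxes in the increments of $B$ along that grid. Since $G$ is non-degenerate, its indicator belongs to $L^1_G$ \cite[Theorem 3.20]{HWZ}. A random variable is elementary if it is constant on each set of a finite elementary partition. An adapted step process is elementary if its values are.

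Fix a compact subset $V$ of a Euclidean space. Let $\UU^t$ be the set of $V$-valued processes in the space $M^2_G(t,T)$ built on $(B_s-B_t)_{s\ge t}$, and put $\UU=\UU^0$.

\begin{lemma}\label{dense}
Elementary random variables are dense in $L^r_G(\Omega_s)$. Elementary $V$-valued processes are dense in $\UU^t$ for the norm of $M^4_G$. The grids may be required to contain a given time.
\end{lemma}
\begin{proof}
A bounded Lipschitz function of finitely many increments is uniformly approximated on a large box by step functions, and the complement of the box has small capacity. The grid can be refined beforehand. This gives density without the constraint of taking values in $V$. Replacing each of the finitely many values by a nearest point of $V$ at most doubles the error. Finally, the $M_G^2$ and $M_G^4$ topologies agree on uniformly bounded processes.
\end{proof}

\subsection{Systems of Forward and Backward Equations Driven by G-Brownian Motion}
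Consider coefficients $b,h,\sigma$ on $\R^n\times V$ with values in $\R^n$, $(\mathbb S_d)^n$ and $\R^{n\times d}$, and $\Phi:\R^n\to\R^m$. For $i=1,\dots,m$ let $f_i$ and $g_i$ be functions on $\R^n\times\R^m\times\R^d\times V$ with values in $\R$ and $\mathbb S_d$. We always assume the following.

(H1) $b,h,\sigma,\Phi$ are bounded and Lipschitz.

(H2) For $F=f_i,g_i$, the function $F(x,0,0,v)$ is bounded and
\begin{align*}
|F(x,y,z,v)-F(x',y',z',v')|\le{}&L(|x-x'|+|v-v'|)(1+|y|+|z|)\\
&+L(|y-y'|+|z-z'|).
\end{align*}

(H3) For $j\ne i$, $f_i$ is nondecreasing in $y_j$ and $g_i$ does not depend on $y_j$.

Given $s\le s'$, $v\in\UU$, $\zeta\in\mathbb L(\Omega_s)^n$ and $\xi\in\mathbb L(\Omega_{s'})^m$, we consider on $[s,s']$ the system
\begin{align}
dX_r&=b(X_r,v_r)dr+h(X_r,v_r):d\qv_r+\sigma(X_r,v_r)dB_r,\label{fwd}\\
dY^i_r&=-f_i(X_r,Y_r,Z^i_r,v_r)dr-g_i(X_r,Y_r,Z^i_r,v_r):d\qv_r+Z^i_rdB_r+dK^i_r,\label{bwd}
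\end{align}
with $X_s=\zeta$ and $Y_{s'}=\xi$. Each $K^i$ is a decreasing G-martingale with $K^i_s=0$.

\begin{theorem}[\cite{P19,HJPS1,HJPS2,Liu}]\label{known}
The system has a unique solution, with $X,Y\in S^r_G$ and $Z\in H^r_G$ for all $r\geq 2$. If primes denote the solution for other data $(\zeta',v',\xi')$, then:

{\rm(i)} $\sup_r\|X_r-X'_r\|_4\le C(\|\zeta-\zeta'\|_4+\|v-v'\|_{M_G^4})$.

{\rm(ii)} If $|\xi|\le R$ with $R\ge1$, then $|Y|\le CR$ and $\hE[\int_s^{s'}|Z_r|^2dr]\le CR^2$.

{\rm(iii)} With $\epsilon_r=(|X_r-X'_r|+|v_r-v'_r|)(1+|Y_r|+|Z_r|)$,
\[
|Y_s-Y'_s|^{4/3}\le C\hE_s\Big[|\xi-\xi'|^{4/3}+\int_s^{s'}\epsilon_r^{4/3}dr\Big].
\]

{\rm(iv)} If $\zeta=\zeta'$, $v=v'$ and $\xi\le\xi'$, then $Y\le Y'$.
\end{theorem}

We write $\GG^{\zeta,v}_{s,s'}[\xi]=Y_s$ for the backward semigroup. If $|\xi|\le R$, then (i)--(iii) and H\"older's inequality give
\begin{equation}\label{stab}
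\|Y_s-Y'_s\|_{4/3}\le C\|\xi-\xi'\|_{4/3}+CR\big(\|\zeta-\zeta'\|_4+\|v-v'\|_{M^4_G}\big).
\end{equation}
If $\zeta=x$ is constant, $v\in\UU^s$, and $\xi$ depends only on increments after $s$, then $Y_s$ is deterministic and $Y^i_s=\hE[\xi^i+\int f_i\,dr+\int g_i:d\qv]$. In that case $|\xi|\le R$ implies
\begin{equation}\label{short}
\big|\GG^{x,v}_{s,s'}[\xi]_i-\hE[\xi^i]\big|\le CR\sqrt{s'-s}.
\end{equation}
Let $\|\varphi\|_{BL}$ be the sum of the supremum norm and the Lipschitz constant.

\begin{lemma}\label{paste}
Let $(A_k)$ be a finite partition with $1_{A_k}\in L^1_G(\Omega_s)$, and let $v=\sum_k1_{A_k}v^k$ on $[s,s']$ with $v^k\in\UU^s$. For bounded Lipschitz $\varphi:\R^n\to\R^m$ put $\chi_k(x)=\GG^{x,v^k}_{s,s'}[\varphi(X_{s'})]$. Then $\|\chi_k\|_{BL}\le C(1+\|\varphi\|_{BL})$ and
\[
\GG^{\zeta,v}_{s,s'}[\varphi(X_{s'})]=\sum_k1_{A_k}\chi_k(\zeta).
\]
\end{lemma}
\begin{proof}
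The bound follows from Theorem \ref{known} and \eqref{stab}. If $\zeta$ is elementary, refine the partition so that $\zeta=x_k$ on $A_k$. Multiply the solution for $(x_k,v^k)$ by $1_{A_k}$ and add over $k$. The sum of the $K$-terms is again a decreasing G-martingale, because each $1_{A_k}$ is known at time $s$. Uniqueness gives the formula. For general $\zeta$ use Lemma \ref{dense} and \eqref{stab}.
\end{proof}

\section{A DPP for Partially Observed Control Problems under G-Expectation}
We use the method of the reference probability. The process $B$ is the observation, so the admissible controls are exactly those in $\UU$, and $X$ is an observed state. The component $Y^i$ is the remaining cost if the hidden regime is currently $i$. Let $\Delta=\{p\in\R^m:p\ge0,\ p\cdot\one=1\}$ be the set of priors. We define
\begin{equation}\label{value}
J(t,x;v)=\GG^{x,v}_{t,T}[\Phi(X_T)]\in\R^m,\qquad
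U(t,x,p)=\inf_{v\in\UU^t}p\cdot J(t,x;v).
\end{equation}
The regime is hidden in the sense that one control must serve all $m$ components.

The basic example is that of \emph{hidden Markov data}:
\begin{equation}\label{hmm}
f_i=\ell_i(x,v)+\lambda_i(x,v)\cdot z+\sum_jq_{ij}(x,v)y_j,\qquad g_i=0.
\end{equation}
Here $\ell_i,\lambda_i,q_{ij}$ are bounded and Lipschitz, $q_{ij}\ge0$ for $i\ne j$, and $\sum_jq_{ij}=0$. We first check that \eqref{value} is then the intended problem.

Given $x$, $v\in\UU$ and $i$, a \emph{model} is a filtered probability space carrying a continuous process $B$ and a jump process $\theta$ in $\{1,\dots,m\}$ such that:
\begin{itemize}
\item the law of $B$ charges no polar set, so that $v$ and $X$ are defined as functionals of $B$;
\item $\theta_0=i$, and $\theta$ has jump intensities $q_{\theta_sj}(X_s,v_s)$;
\item $B-\int\lambda_{\theta_s}(X_s,v_s)ds$ is a martingale, and $d\qv_s/ds\in\Gamma$.
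\end{itemize}
The volatility may thus depend on the whole past, including that of $\theta$.

\begin{proposition}\label{meaning}
For hidden Markov data,
\[
J_i(0,x;v)=\sup_{\rm models}E\Big[\Phi_{\theta_T}(X_T)+\int_0^T\ell_{\theta_s}(X_s,v_s)ds\Big].
\]
\end{proposition}
\begin{proof}
In any model, Girsanov's theorem gives an equivalent measure under which $B$ is a martingale with law in $\mathcal P$. Hence \eqref{fwd} and \eqref{bwd} hold in the model. By It\^o's formula for $Y^{\theta_s}_s$, the expectation in the statement equals
\[
J_i(0,x;v)+E[\Theta],\qquad \Theta=\sum_j\int_0^T1_{\{\theta_s=j\}}dK^j_s\le0.
\]
It remains to make $E[\Theta]$ close to zero.

Start with a chain $\theta$ with unit jump rates and an independent Brownian motion $W$. We construct $B=\int\gamma^{1/2}dW$ step by step on a grid $(t_k)$. We have $\hE_{t_k}[K^j_{t_{k+1}}-K^j_{t_k}]=0$. Approximate these increments by Lipschitz cylinder functions and use the second representation after \eqref{rep}. We can then choose $\gamma$ on $[t_k,t_{k+1}]$, depending on $\theta_{t_k}$ and on the past of $B$, so that $E[K^{\theta_{t_k}}_{t_{k+1}}-K^{\theta_{t_k}}_{t_k}]$ is as close to zero as we wish. The choice can be made constant on the cells of a countable partition, so it is measurable.

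The sum of these increments differs from $\Theta$ by at most the number of jumps of $\theta$ times $\sum_j\max_k|K^j_{t_{k+1}}-K^j_{t_k}|$. Since $K\in S^2_G$, the last quantity tends to zero in $L^2_G$ with the mesh. So $\Theta$ can be made small in $L^1$. It is bounded in $L^4$, hence it is also small in $L^2$. Finally, change the measure to introduce the drift $\lambda$ and the intensities $q$. The densities are bounded in $L^2$ uniformly in the construction, which completes the proof.
\end{proof}

We return to general data. Put
\[
\rho(t,x,y)=\inf_{v\in\UU^t}\max_i\big(J_i(t,x;v)-y_i\big),\qquad
\cA(t,x)=\{y\in\R^m:\rho(t,x,y)\le0\}.
\]
Thus $\cA(t,x)$ is the closed set of cost vectors which can be guaranteed up to an arbitrarily small error. By Lemma \ref{paste}, $J$ is bounded and Lipschitz in $x$, uniformly in $t$ and $v$. So $\rho$ is Lipschitz in $(x,y)$. Also $\rho(t,x,y+r\one)=\rho(t,x,y)-r$. The DPP takes the following form.

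\begin{theorem}\label{dpp}
Let $t\le s\le T$ and $v\in\UU^t$, and let $X$ start from $x$ at time $t$.

{\rm(i)} The solution of \eqref{bwd} with $Y_T=\Phi(X_T)$ satisfies $Y_s\in\cA(s,X_s)$ q.s.

{\rm(ii)} If $\xi\in\mathbb L(\Omega_s)^m$ depends only on increments after $t$, then
\[
\rho\big(t,x,\GG^{x,v}_{t,s}[\xi]\big)\le C\|\rho^+(s,X_s,\xi)\|_2 .
\]
In particular, $\cA(t,x)$ is the closure of the set of vectors which dominate some $\GG^{x,v}_{t,s}[\xi]$ with $\xi\in\cA(s,X_s)$ q.s.
\end{theorem}
\begin{proof}
(i) If $v$ is elementary on a grid containing $s$, then $v=\sum_k1_{A_k}v^k$ on $[s,T]$ as in Lemma \ref{paste}. Hence $Y_s=\sum_k1_{A_k}J(s,X_s;v^k)\in\cA(s,X_s)$. By Lemma \ref{dense} and \eqref{stab}, $\hE[\rho^+(s,X_s,Y_s)]=0$ for every $v$.

(ii) Let $(\zeta',\xi')=\sum_k1_{A_k}(x_k,y_k)$ be elementary in the increments on $[t,s]$, and within $\varepsilon$ of $(X_s,\xi)$ in $L_G^2$. Choose $v^k\in\UU^s$ with
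\[
J(s,x_k;v^k)\le y_k+(\rho^+(s,x_k,y_k)+\varepsilon)\one .
\]
Let $\tilde v$ equal $v$ before $s$ and $\sum_k1_{A_k}v^k$ afterwards. By Lemma \ref{paste}, the corresponding solution satisfies
\[
\tilde Y_s=\sum_k1_{A_k}J(s,X_s;v^k)\le\xi+\big(\rho^+(s,X_s,\xi)+\varepsilon+C|X_s-\zeta'|+C|\xi-\xi'|\big)\one .
\]
Parts (iv) and (iii) of Theorem \ref{known} now give
\[
J(t,x;\tilde v)\le\GG^{x,v}_{t,s}[\xi]+C\big(\|\rho^+(s,X_s,\xi)\|_2+\varepsilon\big)\one.\qedhere
\]
\end{proof}

The next result allows us to pass from sets to priors. Its point is that the controller can draw from the observation, in an arbitrarily short time, a lottery whose odds no choice of volatility can change.

\begin{proposition}\label{reg}
$U$ is bounded, concave in $p$, Lipschitz in $(x,p)$ and $\frac12$-H\"older continuous in $t$. Moreover
\begin{equation}\label{dual}
\cA(t,x)=\{y\in\R^m:\ p\cdot y\ge U(t,x,p)\text{ for all }p\in\Delta\}.
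\end{equation}
\end{proposition}
\begin{proof}
The first three properties follow from those of $J$. Let $s=t+\delta\le T$ and $P\in\mathcal P$. By \eqref{short} and Theorem \ref{dpp}(i),
\[
p\cdot J(t,x;v)\ge E_P[p\cdot Y_s]-C\sqrt\delta\ge E_P[U(s,X_s,p)]-C\sqrt\delta .
\]
Therefore
\begin{equation}\label{t1}
U(t,x,p)\ge U(s,x,p)-C\sqrt\delta .
\end{equation}

Next let $y^0,y^1\in\cA(s,x)$ have norms at most $R$, and let $a\in[0,1]$. We claim that
\begin{equation}\label{t2}
(1-a)y^0+ay^1+C_R\sqrt\delta\,\one\in\cA(t,x).
\end{equation}
Solve $d\mu_r=N[\mu_r(1-\mu_r)]^+dB^1_r$ with $\mu_t=a$. Under every $P\in\mathcal P$, $\mu$ is a martingale in $[0,1]$ and $\mu(1-\mu)$ is a supermartingale. Hence
\[
1\ge N^2\underline\sigma^2\int_t^sE_P[\mu_r^2(1-\mu_r)^2]dr\ge N^2\underline\sigma^2\delta\,\big(E_P[\mu_s(1-\mu_s)]\big)^2 .
\]
So $\|\mu_s\wedge(1-\mu_s)\|_2\to0$ as $N\to\infty$. The vector $\xi=(1-\mu_s)y^0+\mu_sy^1$ has mean $(1-a)y^0+ay^1$ under every $P$, and
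\[
\rho^+(s,X_s,\xi)\le C|X_s-x|+CR\,\big(\mu_s\wedge(1-\mu_s)\big).
\]
Theorem \ref{dpp}(ii) and \eqref{short} yield \eqref{t2}. Taking $y^0=y^1=J(s,x;v)$ gives $U(t,x,p)\le U(s,x,p)+C\sqrt\delta$. Together with \eqref{t1}, this is the H\"older estimate.

In \eqref{dual} the inclusion $\subset$ is clear, and so is equality for $t=T$. Let $t<T$ and let $y$ belong to the right side. By \eqref{t1} and the separation theorem, $y+C\sqrt\delta\one$ dominates a point in the convex hull of the compact set $\overline{\{J(t+\delta,x;v):v\in\UU^{t+\delta}\}}$. That point is a convex combination of at most $m+1$ points of this set. Split $[t,t+\delta]$ into $m$ intervals and work backwards. On each interval use \eqref{t2} to merge two of the points and to carry along the others. We obtain $y+C\sqrt\delta\one\in\cA(t,x)$, with a larger $C$. Now let $\delta\to0$.
\end{proof}

\section{Value Function and Viscosity Solution of an Equation with a Concavity Constraint}
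Let $\mathcal T=\{\pi\in\R^m:\pi\cdot\one=0\}$. Derivatives in $p$ are taken along $\mathcal T$. For $Z\in\R^{m\times d}$ with rows $Z^i$, let $\tilde Z$ be obtained by projecting each column orthogonally on $\mathcal T$. For a symmetric operator $A$ on $\R^n\times\mathcal T$ with $A_{pp}<0$, put
\[
\cQ(A,\sigma,Z)=\sigma^\top A_{xx}\sigma+(\tilde Z-A_{px}\sigma)^\top(-A_{pp})^{-1}(\tilde Z-A_{px}\sigma).
\]
Completing the square shows that, in the order of symmetric matrices,
\begin{equation}\label{Qmax}
\cQ(A,\sigma,Z)=\max_{\eta\in\mathcal T^d}\Big\{\binom{\sigma}{\eta}^{\!\top}A\binom{\sigma}{\eta}-\eta^\top Z-Z^\top\eta\Big\}.
\end{equation}
For $r\in\R$ and $a=(a_x,a_p)\in\R^n\times\mathcal T$ we set $y=a_p+(r-p\cdot a_p)\one$ and
\begin{equation}\label{H}
H(x,p,r,a,A)=\min_{\substack{v\in V,\ Z\in\R^{m\times d}\\ Z^\top p=\sigma^\top a_x}}
\Big\{G\big(\cQ(A,\sigma,Z)+2a_x\cdot h+2p\cdot g\big)+a_x\cdot b+p\cdot f\Big\}.
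\end{equation}
Here $b,h,\sigma$ are evaluated at $(x,v)$, and $f_i,g_i$ at $(x,y,Z^i,v)$.

The constraint determines $Z$ from $\tilde Z$, and gives $|Z|\le C(|\tilde Z|+|a_x|)$. Since $G$ is non-degenerate, the expression in braces grows quadratically in $\tilde Z$, locally uniformly in the other variables. Thus the minimum is attained and $H$ is continuous on $\{A_{pp}<0\}$. Our equation is
\begin{equation}\label{pde}
\left\{\begin{array}{l}
\max\big\{\lambda_{\max}(D_p^2U),\ \partial_tU+H(x,p,U,DU,D^2U)\big\}=0,\\[2pt]
U(T,x,p)=p\cdot\Phi(x),
\end{array}\right.
\end{equation}
where $D=(D_x,D_p)$. For $m=1$ the first entry is absent and $Z^\top=\sigma^\top D_xU$, so this is the HJB equation of \cite{HJ}.

Let $\mathcal C$ be the class of bounded continuous functions on $[0,T]\times\R^n\times\Delta$ which are concave in $p$ and Lipschitz in $(x,p)$, uniformly in $t$. We write $H[\varphi]=H(x,p,\varphi,D\varphi,D^2\varphi)$.

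\begin{definition}
Let $u\in\mathcal C$. A test function at $z=(t,x,p)\in(0,T)\times\R^n\times\Delta$ is a smooth function $\varphi$, defined near $z$ in $\R\times\R^n\times(p+\mathcal T)$, with $\varphi(z)=u(z)$ and $D^2_p\varphi(z)<0$.

{\rm(i)} $u$ is a subsolution if $\partial_t\varphi+H[\varphi]\ge0$ at $z$ whenever $\varphi\ge u$ near $z$ in the domain of $u$. Here $p$ may lie on the boundary of $\Delta$.

{\rm(ii)} $u$ is a supersolution if $\partial_t\varphi+H[\varphi]\le0$ at $z$ whenever all $p_i>0$ and $\varphi\le u$ near $z$.

A viscosity solution of \eqref{pde} has both properties and satisfies the terminal condition.
\end{definition}

\begin{theorem}\label{main}
Let $G$ be non-degenerate and assume {\rm(H1)--(H3)}. The value function \eqref{value} is the unique viscosity solution of \eqref{pde} in $\mathcal C$. It is also the smallest supersolution in $\mathcal C$ which is at least $p\cdot\Phi(x)$ at time $T$.
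\end{theorem}

The proof rests on four lemmas. For a smooth function $\psi(s,x,y)$, $v\in V$ and $Z\in\R^{m\times d}$, put
\begin{align*}
\cN^\psi&=\sigma^\top D_x\psi+Z^\top D_y\psi,\\
M^\psi&=-\binom{\sigma}{Z}^{\!\top}D^2_{(x,y)}\psi\binom{\sigma}{Z}-2D_x\psi\cdot h+2D_y\psi\cdot g,\\
\cL^\psi&=-\partial_t\psi-D_x\psi\cdot b+D_y\psi\cdot f+G(M^\psi).
\end{align*}
Along a solution of \eqref{fwd} and \eqref{bwd}, It\^o's formula under any $P\in\mathcal P$ gives
\begin{equation}\label{ito}
d\psi(s,X_s,Y_s)=-\cL^\psi ds+\cN^\psi\cdot dB_s+D_y\psi\cdot dK_s+\Big(G(M^\psi)ds-\tfrac12M^\psi:d\qv_s\Big).
\end{equation}
The last term is nonnegative.

\begin{lemma}\label{leg}
Let $\varphi$ be a test function at $z=(t,x,p)$, and let $y_0=D_p\varphi(z)+(\varphi(z)-p\cdot D_p\varphi(z))\one$. For a sufficiently small closed ball $\mathcal B$ around $p$ in $p+\mathcal T$, the function
\[
\psi(s,x',y)=\min_{\pi\in\mathcal B}\{\pi\cdot y-\varphi(s,x',\pi)\}
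\]
is smooth near $z^*=(t,x,y_0)$, and $\psi(s,x',y+r\one)=\psi(s,x',y)+r$. At $z^*$ we have $\psi=0$, $D_y\psi=p$, and
\begin{equation}\label{legid}
-\binom{\sigma}{Z}^{\!\top}D^2_{(x,y)}\psi\binom{\sigma}{Z}=\cQ(D^2\varphi,\sigma,Z),\qquad
\min_{v,Z:\ \cN^\psi=0}\cL^\psi=(\partial_t\varphi+H[\varphi])(z).
\end{equation}
\end{lemma}
\begin{proof}
The map $\pi\mapsto\pi\cdot y_0$ is the tangent plane of $\varphi(t,x,\cdot)$ at $p$. So at $z^*$ the minimum is zero and is attained only at $p$, with a non-degenerate Hessian. By the implicit function theorem the minimizer, and hence $\psi$, is smooth near $z^*$. Differentiating gives $D_y\psi=p$, $D_x\psi=-D_x\varphi$, $\partial_t\psi=-\partial_t\varphi$ and
\[
D^2_{(x,y)}\psi[(\xi,\zeta),(\xi,\zeta)]=\min_{\eta\in\mathcal T}\big\{2\eta\cdot\zeta-D^2\varphi[(\xi,\eta),(\xi,\eta)]\big\}
\]
at $z^*$. With \eqref{Qmax} and \eqref{H} this proves \eqref{legid}. The translation property holds because $\pi\cdot\one=1$.
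\end{proof}

\begin{lemma}\label{super}
$U$ is a supersolution.
\end{lemma}
\begin{proof}
Let $\varphi\le U$ be a test function at $z=(t,x,p)$ with all $p_i>0$, and suppose that $\partial_t\varphi+H[\varphi]>0$ there. Take $\psi$ from Lemma \ref{leg} with $\mathcal B\subset\Delta$.

At $z^*$, positivity of the minimum in \eqref{legid} and quadratic growth give $\cL^\psi\ge c(1+|Z|^2)$ whenever $\cN^\psi=0$, for some $c>0$. For arbitrary $Z$, the matrix $Z^0=Z-\one(\cN^\psi)^\top$ satisfies that constraint and has the same projection $\tilde Z$. By (H2),
\[
\cL^\psi\ge c(1+|Z^0|^2)-C|\cN^\psi|\qquad\text{at }z^*.
\]
Put $\bar\psi=\psi-\Lambda\psi^2+|\cdot-z^*|^4$. At $z^*$ we have $M^{\bar\psi}=M^\psi+2\Lambda\cN^\psi(\cN^\psi)^\top$, and so $\cL^{\bar\psi}\ge\cL^\psi+\Lambda\underline\sigma^2|\cN^\psi|^2$. For large $\Lambda$ this is at least $c'(1+|Z|^2)$ for all $v,Z$, with $c'>0$.

The quotient $\cL^{\bar\psi}/(1+|Z|^2)$ is continuous in $(s,x',y)$, uniformly in $(v,Z)$. Hence there is a ball $O$ around $z^*$, of radius $r<T-t$, on whose closure
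\[
\cL^{\bar\psi}\ge0\ \text{ for all }v,Z,\qquad D_y\bar\psi\ge0,\qquad\Lambda\psi\le1 .
\]
We may also assume that $\varphi(s,x',\cdot)\le U(s,x',\cdot)$ on $\mathcal B$ there.

Take a minimizing sequence of controls for $U(t,x,p)$. Any limit point $y$ of the bounded vectors $J(t,x;v)$ satisfies $\pi\cdot y\ge\varphi(t,x,\pi)$ on $\mathcal B$, with equality at $p$. Thus $y=y_0$. We can therefore fix $v\in\UU^t$ whose solution $(X,Y,Z,K)$ satisfies $(t,x,Y_t)\in O$ and $\bar\psi(t,x,Y_t)<r^4$.

Let $\chi$ be a smooth cutoff which equals $1$ on $O$ and has compact support in the set where $\bar\psi$ is smooth. Evaluate $\chi M^{\bar\psi}$ along the solution, and call the result $M$. Since $Z\in M_G^2$, we have $M\in M^1_G$. By \eqref{rep} and \eqref{KM}, there is $P\in\mathcal P$ under which $K^M$ vanishes.

Let $\tau<T$ be the exit time of $(s,X_s,Y_s)$ from $O$. Under $P$, formula \eqref{ito} shows that $\bar\psi(s,X_s,Y_s)$ is a supermartingale up to $\tau$. Hence $E_P[\bar\psi(\tau,X_\tau,Y_\tau)]<r^4$.

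On the other hand, Theorem \ref{dpp}(i) and continuity give $\pi\cdot Y_s\ge U(s,X_s,\pi)$ for all $s$ and $\pi\in\Delta$, $P$-a.s. So $\psi(\tau,X_\tau,Y_\tau)\ge0$, and therefore $\bar\psi(\tau,X_\tau,Y_\tau)\ge r^4$. This is a contradiction.
\end{proof}

\begin{lemma}\label{sub}
$U$ is a subsolution.
\end{lemma}
\begin{proof}
Let $\varphi\ge U$ be a test function at $z=(t,x,p)$, and take $\psi$ from Lemma \ref{leg}. We first show that, near $z^*$,
\begin{equation}\label{inside}
\psi(s,x',y)\ge0\quad\Longrightarrow\quad y\in\cA(s,x').
\end{equation}
The function $F(\pi)=\pi\cdot y-U(s,x',\pi)$ is convex on $\Delta$, and $F\ge\psi(s,x',y)\ge0$ on $\mathcal B\cap\Delta$. At $z^*$ we have $F(p)=0$, while $F$ has a positive lower bound on $\partial\mathcal B\cap\Delta$ by the strict concavity of $\varphi$. So $F\ge F(p)$ on $\partial\mathcal B\cap\Delta$ also near $z^*$. Convexity along rays from $p$ gives $F\ge0$ on $\Delta$, and \eqref{dual} proves \eqref{inside}.

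Suppose that $\partial_t\varphi+H[\varphi]<0$ at $z$. Choose $v\in V$ and $Z_0$ which attain the minimum in \eqref{legid}, and set
\[
Z(s,x',y)=Z_0-\one\,\cN^\psi(s,x',y,v,Z_0)^\top .
\]
On a small ball $O$ around $z^*$, this choice gives $\cN^\psi=0$ and $\cL^\psi\le-c<0$. Extend $Z$ from $O$ to a bounded Lipschitz function. With the constant control $v$, solve \eqref{fwd} and \eqref{bwd} \emph{forwards}, with
\[
Z_s=Z(s,X_s,Y_s),\qquad K=0,\qquad X_t=x,\qquad Y_t=y_0-c\delta\one .
\]
By uniqueness for the backward system, $Y_t=\GG^{x,v}_{t,t+\delta}[Y_{t+\delta}]$.

Up to the exit time $\tau$ from $O$, formula \eqref{ito} gives $\psi(s,X_s,Y_s)\ge-c\delta+c(s-t)$. By \eqref{inside}, $\rho^+(t+\delta,X_{t+\delta},Y_{t+\delta})$ vanishes on $\{\tau>t+\delta\}$. This random variable is bounded in $L^4_G$. The coefficients are bounded on $O$, so the Burkholder--Davis--Gundy inequality gives $\sup_{P}P(\tau\le t+\delta)\le C\delta^8$ for small $\delta$. Theorem \ref{dpp}(ii) now yields
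\[
\rho(t,x,y_0-c\delta\one)\le C\delta^2 .
\]
But the left side is at least $U(t,x,p)-p\cdot y_0+c\delta=c\delta$. This is impossible for small $\delta$.
\end{proof}

\begin{lemma}\label{comp}
Let $u\in\mathcal C$ be a subsolution and $w\in\mathcal C$ a supersolution, with $u\le w$ at time $T$. Then $u\le w$.
\end{lemma}
\begin{proof}
Suppose not. For a constant $\Lambda>0$ to be chosen, put
\[
\beta=\kappa e^{\Lambda(T-t)}\big(\sqrt{1+|x|^2}+t^{-1}+2-|p|^2\big),
\]
where $\kappa>0$ is the least number for which $u-w\le\beta$. Equality holds at some $\bar z=(\bar t,\bar x,\bar p)$ with $0<\bar t<T$. Write $\bar\beta=\beta(\bar z)$ and $c=\kappa e^{\Lambda(T-\bar t)}$. At $\bar z$,
\[
\partial_t\beta\le-\Lambda\bar\beta,\quad |D\beta|+|D^2_x\beta|\le C\bar\beta,\quad D^2_{xp}\beta=0,\quad D_p^2\beta=-2c\,I_{\mathcal T}.
\]
In this proof $C$ depends only on the data. Constants $C_1,C_2$ and the symbols $O(\cdot)$, $o(1)$ may also depend on $u,w,\Lambda$.

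\emph{Step 1: doubling the variables.} Let $L_w>0$ be a Lipschitz constant of $w$ in $(x,p)$, and put $\nu=3L_w(\one-m\bar p)\in\mathcal T$. Let $z=(t,x,p)$ and $z'=(t',x',p')$ maximize
\[
u(z)-\beta(z)-|z-\bar z|^4-w(z')-\frac1{2\delta}|z'-z-\delta(0,0,\nu)|^2
\]
over a compact relative neighbourhood of $(\bar z,\bar z)$. Comparison with the pair $(\bar z,\bar z+\delta(0,0,\nu))$ shows that $z,z'\to\bar z$ as $\delta\to0$. For small $\delta$ we have $p+\delta\nu\in\Delta$. Replacing $z'$ by $(t',x,p+\delta\nu)$ then gives
\[
|(x',p')-(x,p+\delta\nu)|\le2L_w\delta .
\]
Since $\nu_i=3L_w$ when $\bar p_i=0$, all $p'_i$ are positive. Also $|x-x'|+|p-p'|=O(\delta)$.

Apply the theorem on sums \cite[Theorem 3.2]{CIL}, which is valid on locally compact sets. It gives a limiting superjet of $u-\beta-|\cdot-\bar z|^4$ at $z$ and a limiting subjet of $w$ at $z'$. They have the same first order part $(a_t,a)$, with $|a|\le2L_w$. The $(x,p)$-blocks $A,A'$ of their second order parts satisfy
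\begin{equation}\label{ishii}
A[\xi,\xi]-A'[\xi',\xi']\le\frac3\delta|\xi-\xi'|^2,\qquad\xi,\xi'\in\R^n\times\mathcal T.
\end{equation}
As $w$ is concave in $p$ and $p'$ is interior, $A'_{pp}\le0$. By \eqref{ishii}, $A_{pp}\le0$ too. Set
\[
A_1=A+D^2(\beta+|\cdot-\bar z|^4)(z),\qquad A_2=A'-\mathrm{diag}(0,cI_{\mathcal T}).
\]
Both have negative definite $pp$-blocks, and $A_2$ still belongs to a limiting subjet of $w$. Let $a_1=a+D(\beta+|\cdot-\bar z|^4)(z)$, and
\[
H_1=H(x,p,u(z),a_1,A_1),\qquad H_2=H(x',p',w(z'),a,A_2).
\]
Since $H$ is continuous at these points, the two viscosity inequalities apply. Subtracting them,
\begin{equation}\label{diff}
\Lambda\bar\beta\le H_1-H_2+o(1).
\end{equation}

\emph{Step 2: comparing the Hamiltonians.} Let $(v,Z')$ attain the minimum in $H_2$, and write $\sigma=\sigma(x,v)$, $\sigma'=\sigma(x',v)$. The matrix
\[
Z=Z'+\one r^\top,\qquad r=\sigma^\top a_{1,x}-\sigma'^\top a_x+Z'^\top(p'-p),
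\]
is admissible in $H_1$, and $|r|\le C\bar\beta+o(1)+C_1\delta|Z'|$. The two vectors $y$ in \eqref{H} are bounded and differ by at most $C\bar\beta+o(1)$. Moreover $|Z'|\le C|\tilde Z'|+O(1)$.

Choose $\gamma\in\Gamma$ and $\eta\in\mathcal T^d$ which attain the maxima in $G$ and in \eqref{Qmax} for $(v,Z)$ in $H_1$. We use the same $\gamma$ in $H_2$. By (H1) and (H2), the terms containing $b,h,f,g$ in the two expressions differ by at most
\begin{equation}\label{lower}
C\bar\beta+o(1)+C_2\delta|\tilde Z'| .
\end{equation}
The last term need not be small, but it can be absorbed by a small change of $\eta$. In $H_2$ we take
\[
\eta'=\eta-C_2\delta\,\frac{\tilde Z'}{|\tilde Z'|}\gamma^{-1},
\]
or $\eta'=\eta$ if $\tilde Z'=0$. Since $\eta^\top\one=0$,
\[
-(\eta'\gamma):Z'=-(\eta\gamma):Z+C_2\delta|\tilde Z'|,
\]
which cancels that term.

It remains to compare the quadratic terms. We have $|\sigma-\sigma'|+|\eta-\eta'|=O(\delta)$. Applying \eqref{ishii} to the columns of $\binom\sigma\eta\gamma^{1/2}$ and $\binom{\sigma'}{\eta'}\gamma^{1/2}$, we find
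\begin{align*}
&\gamma:\binom\sigma\eta^{\!\top}A_1\binom\sigma\eta-\gamma:\binom{\sigma'}{\eta'}^{\!\top}A_2\binom{\sigma'}{\eta'}\\
&\qquad\le C\bar\beta+o(1)-\tfrac32c|\eta\gamma^{1/2}|^2+c|\eta'\gamma^{1/2}|^2\le C\bar\beta+o(1).
\end{align*}
Thus $H_1-H_2\le C\bar\beta+o(1)$. For $\Lambda>C$ this contradicts \eqref{diff} as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{reg}, $U\in\mathcal C$, and $U(T,x,p)=p\cdot\Phi(x)$ by definition. Lemmas \ref{super} and \ref{sub} show that $U$ is a viscosity solution. Lemma \ref{comp} gives uniqueness and minimality.
\end{proof}

\section{The Separation Principle under G-Expectation}
In this section the data have the hidden Markov form \eqref{hmm}. Let $\bar\lambda=\sum_ip_i\lambda_i$, and let $\Xi\in\mathcal T^d$ have rows $p_i(\lambda_i-\bar\lambda)^\top$. If the covariance were a known matrix $\gamma$, the conditional law of the regime would follow the Wonham filter
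\[
dp_s=q^\top p_s\,ds+\Xi\gamma^{-1}(dB_s-\bar\lambda\,ds).
\]
A formal use of the separation principle therefore suggests the equation
\begin{equation}\label{bayes}
\partial_tU+H_0(x,p,DU,D^2U)=0,
\end{equation}
where
\begin{align*}
H_0=\min_{v\in V}\max_{\gamma\in\Gamma}\Big\{&\frac12\gamma:\binom{\sigma}{\Xi\gamma^{-1}}^{\!\top}A\binom{\sigma}{\Xi\gamma^{-1}}\\
&+a_x\cdot(b+h:\gamma+\sigma\bar\lambda)+a_p\cdot q^\top p+p\cdot\ell\Big\}.
\end{align*}

\begin{proposition}\label{HH0}
For hidden Markov data, $H=H_0$ on $\{A_{pp}<0\}$.
\end{proposition}
\begin{proof}
Under the constraint in \eqref{H},
\[
p\cdot f=p\cdot\ell+a_p\cdot q^\top p+a_x\cdot\sigma\bar\lambda+\Xi:\tilde Z .
\]
For fixed $v$, the expression $\frac12\gamma:(\cQ+2a_x\cdot h)+\Xi:\tilde Z$ is affine in $\gamma$ and convex in $\tilde Z$. Since $\Gamma$ is compact and convex, $\min_{\tilde Z}$ and $\max_\gamma$ commute. For fixed $\gamma$, the minimum is attained at $\tilde Z=A_{px}\sigma+A_{pp}\Xi\gamma^{-1}$. Substitution gives $H_0$.
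\end{proof}

So the correct equation is \eqref{bayes} supplemented by the concavity constraint. We now decide when the constraint matters, in the case where the noise affects nothing but the quality of the observation. Call the data of \emph{sensor type} if $\ell,\lambda,q,\Phi$ do not depend on $x$. Let $U^\gamma$ be the value when $\Gamma$ is replaced by $\{\gamma\}$. This is the value of the classical partially observed problem with covariance $\gamma$.

\begin{theorem}\label{sep}
{\rm(i)} If $\Gamma$ has a greatest element $\bar\gamma$, as is always the case for $d=1$, then $U=U^{\bar\gamma}$ for all hidden Markov data of sensor type.

{\rm(ii)} If $\Gamma$ has no greatest element, there are $m$, $V$ and data of sensor type with the following properties. For $t<T$ and $p$ in the interior of $\Delta$, $U$ is smooth,
\[
\partial_tU+H_0<0,\qquad\text{and}\qquad U>U^\gamma\ \text{ for every }\gamma\in\Gamma .
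\]
\end{theorem}
\begin{proof}
For data of sensor type we may drop the variable $x$. Then $\gamma$ enters $H_0$ only through $\frac12\gamma^{-1}:\Xi^\top A_{pp}\Xi$.

(i) If $A_{pp}<0$, this term is largest at $\bar\gamma$. So $\Gamma$ and $\{\bar\gamma\}$ give the same equation \eqref{pde}, and Theorem \ref{main} gives $U=U^{\bar\gamma}$.

(ii) A matrix in $\Gamma$ which minimized $e^\top\gamma^{-1}e$ for all $e\in\R^d$ would be a greatest element. By compactness, there are nonzero $e_1,\dots,e_k$ for which these minimization problems have no common solution. Put $\iota_j(\gamma)=e_j^\top\gamma^{-1}e_j$ and $\iota_j=\min_\Gamma\iota_j(\gamma)$. Take the $2k$ regimes $(j,\pm)$, $V=[-1,1]^k$, and
\[
\lambda_{(j,\pm)}=\pm e_j,\qquad\ell_{(j,\pm)}=(v_j\mp1)^2,\qquad q=0,\qquad\Phi=0 .
\]
The $j$-th pair of costs depends only on $v_j$. Hence
\[
U(t,p)=\sum_jw_ju_j(t,\mu_j),\qquad w_j=p_{(j,+)}+p_{(j,-)},\qquad\mu_j=\frac{p_{(j,+)}-p_{(j,-)}}{w_j},
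\]
where $u_j(t,\mu)$ is the value of the problem with the two regimes $(j,\pm)$ and prior $p_\pm=(1\pm\mu)/2$.

For that problem, on strictly concave test functions,
\[
H_0=1-\mu^2+\tfrac12\iota_j(1-\mu^2)^2\partial^2_\mu\varphi .
\]
By Theorem \ref{main}, $u_j$ is the classical value for a covariance which minimizes $\iota_j(\gamma)$. Girsanov's theorem and pointwise minimization over $v_j$ give $u_j=u^{\iota_j}$, where
\[
u^\iota(t,\mu)=\int_0^{T-t}E\big[F(p_+L^+_{\iota s},\,p_-L^-_{\iota s})\big]ds,\quad F(a,b)=\frac{4ab}{a+b},\quad L^\pm_s=e^{\pm W_s-s/2}.
\]
The second derivative of $F$ in the direction $(a',b')$ is $-8(a'b-b'a)^2/(a+b)^3$. It follows that, for $t<T$ and $|\mu|<1$, $u^\iota$ is smooth with $\partial_\mu^2u^\iota<0$. By It\^o's formula it is strictly decreasing in $\iota$. Since $U^\gamma=\sum_jw_ju^{\iota_j(\gamma)}(t,\mu_j)$ and $\iota_j(\gamma)>\iota_j$ for some $j$, we get $U>U^\gamma$.

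Each $u_j$ is its own test function, so it satisfies its equation classically. The function $w_ju_j(t,\mu_j)$ is homogeneous of degree one in $(p_{(j,+)},p_{(j,-)})$, so the part of $\Xi$ containing $\bar\lambda$ does not contribute to the second order term. Therefore
\[
\partial_tU+H_0=\frac12\max_{\gamma\in\Gamma}\sum_jw_j\big(\iota_j(\gamma)-\iota_j\big)(1-\mu_j^2)^2\,\partial_\mu^2u_j(t,\mu_j)<0.\qedhere
\]
\end{proof}

\begin{remark}\rm
In the example the worst volatility depends on the hidden index $j$. It may reveal $j$, but it hides the sign better than any common choice of covariance. The concavity constraint accounts for this exchange.
\end{remark}

\section{A Universal Maximizing Sequence}
We now maximize, as in \cite{ZBZ,HJY}. The volatility then works for the controller, and it can be used to send instructions.

Let $(\alpha_j)_{j\ge1}$ be a dense sequence in $V$, and let $t_k=kT2^{-N}$. Define $u^N_{2^N}=\Phi$ and
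\begin{equation}\label{bell}
u^N_k=\max_{j\le N}S_ju^N_{k+1},\qquad S_j\varphi(x)=\GG^{x,\alpha_j}_{t_k,t_{k+1}}[\varphi(X_{t_{k+1}})],
\end{equation}
where the maximum is taken separately in each component. This is the Bellman recursion of a controller who is told both the state and the regime at each grid time. We call $\bar u=\lim_Nu^N_0$ the \emph{full information value}. The existence of the limit is part of the next theorem.

If $G$ is not linear, there is $e\in\R^d$ such that $e^\top\gamma e$ is not constant on $\Gamma$.

\begin{theorem}\label{univ}
Let $G$ be non-degenerate, and suppose that $e^\top\gamma e$ is not constant on $\Gamma$. There are controls $v^N\in\UU$, depending only on $G,e,V,T$, with the following properties. Each $v^N$ is a function of time and of finitely many values of $e\cdot B$. For all $n,m$, all data satisfying {\rm(H1)--(H3)}, all $x$ and all $i$,
\[
\lim_{N\to\infty}J_i(0,x;v^N)=\sup_{v\in\UU}J_i(0,x;v)=\bar u_i(x).
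\]
In particular, $\sup_{v\in\UU}p\cdot J(0,x;v)=p\cdot\bar u(x)$ for every $p\in\Delta$.
\end{theorem}
\begin{proof}
Choose $\gamma_1,\dots,\gamma_N\in\Gamma$ with distinct values of $e^\top\gamma_je$, and let $P_j$ be the Wiener measure with covariance $\gamma_j$. Put $\delta=T2^{-4^N}$. The laws of $e\cdot B$ on $[0,\delta]$ under the $P_j$ are mutually singular. So there is a partition $A_1,\dots,A_N$, elementary in the increments of $e\cdot B$ on $[0,\delta]$, with $P_j(A_j)\ge1-2^{-4^N}$. Its indicators are in $L^1_G$, because $e\cdot B$ is a non-degenerate scalar G-Brownian motion.

Let $A^k_j$ be the same events for the increments on $[t_k,t_k+\delta]$. Define
\[
v^N=\alpha_1\ \text{ on }[t_k,t_k+\delta),\qquad v^N=\sum_j1_{A^k_j}\alpha_j\ \text{ on }[t_k+\delta,t_{k+1}).
\]
Put $S\varphi(x)=\GG^{x,v^N}_{t_k,t_{k+1}}[\varphi(X_{t_{k+1}})]$. On each grid interval, $v^N$ uses only the increments in that interval. Hence Lemma \ref{paste} gives $J(0,\cdot\,;v^N)=S^{2^N}\Phi$.

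Let $R=1+\|\varphi\|_{BL}$ and $\chi_j(x)=\GG^{x,\alpha_j}_{t_k+\delta,t_{k+1}}[\varphi(X_{t_{k+1}})]$. By Lemma \ref{paste} and \eqref{short},
\[
|S_j\varphi(x)-\chi_j(x)|\le CR\sqrt\delta,\qquad
\Big|(S\varphi)_i(x)-\hE\Big[\sum_j1_{A^k_j}\chi_{j,i}(x)\Big]\Big|\le CR\sqrt\delta .
\]
For each $i$, bound the G-expectation from below by the expectation under $P_j$, with $j$ maximizing $\chi_{j,i}(x)$. This gives
\[
S\varphi\ge\max_{j\le N}S_j\varphi-CR\sqrt\delta\,\one .
\]
The operator $S$ is monotone and $C$-Lipschitz for the supremum norm, and $\|u^N_k\|_{BL}\le C^{2^N}$. Iterating, we obtain
\begin{equation}\label{lowerN}
J(0,x;v^N)\ge u^N_0(x)-C^{2^N}2^{-4^N/2}\one .
\end{equation}
The error tends to zero whatever the constant $C$, hence for all data.

Conversely, let $v$ be an elementary control which takes values in $\{\alpha_1,\dots,\alpha_N\}$ and changes only at the times $t_k$. Backward induction, using Lemma \ref{paste} and Theorem \ref{known}(iv), gives $Y_{t_k}\le u^N_k(X_{t_k})$. So $J(0,x;v)\le u^N_0(x)$. These classes of controls increase with $N$, and their union is dense in $\UU$ by Lemma \ref{dense}. By \eqref{stab},
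\[
\sup_{v\in\UU}J_i(0,x;v)\le\liminf_Nu^N_{0,i}(x).
\]
Together with \eqref{lowerN}, this proves the theorem.
\end{proof}

\begin{remark}\rm
For $m=1$, $\bar u$ is the value function of \cite{ZBZ} at time $0$. Under (H1)--(H3) it is thus approached without observing the state or knowing the coefficients, even when $X$ is driven by unobserved components of $B$.

Nonlinearity of $G$ is necessary as soon as $V$ has two points. Indeed, take $m=2$, $f_1=\ell(v)$, $f_2=-\ell(v)$ with $\ell$ not constant, and $g=0$, $\Phi=0$. For linear $G$ we have $J_1+J_2=0$ for every control, while $\bar u_1+\bar u_2=T(\max\ell-\min\ell)>0$.
\end{remark}

\end{document}
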